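\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle_\tau}
\newcommand{\ii}{\mathrm{i}}

\title{A Parity Law for Distributed Adaptive Identification of\\ Single-Input Linear Sources without Input Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the distributed identifier of Wafi, each sensing node adapts a model of an unknown source and replaces the source input by a local integrator with gain $\gamma$. We ask whether a large $\gamma$ compensates for not sharing a time-varying input. We consider disturbance-free sources and arbitrary source-reachable directed networks, with a fixed model-adaptation gain and a sufficiently large fixed observer gain. For a stable, controllable, single-input linear source driven by a sufficiently rich periodic or multisine input, or by a random pulse train, the answer depends on the parity of the state dimension. In even dimension, the long-run root-mean-square tracking error is $O(1/\gamma)$, but the time-averaged model approaches a matrix with purely imaginary spectrum. In odd dimension, the error is at least of order $\gamma^{-1/2}$, and it stays bounded away from zero if some node listens only to the source. Periodic solutions on a four-node ring attain the exponent $1/2$ along a sequence of gains. Adding one filter state restores the rate $O(1/\gamma)$. The parity law follows from a criterion for persistently excited nonlinear sources with suitably convergent time averages. Boundedness of the closed loop is proved rather than assumed.
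\end{abstract}

\section{Introduction}

A network that monitors a driven process seldom knows the signal that drives it. Wafi and Siami \cite{WS}, in discrete time, and Wafi \cite{W}, in continuous time, proposed distributed identifiers for this situation. Each node adapts a model of the source and generates its own input by integrating a network-weighted error. No input is transmitted. When the source input is constant and there is no disturbance, the tracking errors converge to zero under the coupling conditions of \cite[Theorem~1]{W}.

For a time-varying input, the guarantee is conditional. The input-to-state estimate in \cite{W} assumes a bound on the predictor mismatch, which is an internal signal of the adaptive loop. On the other hand, both input-related terms in the Lyapunov inequality of \cite{W} are inversely proportional to the input-adaptation gain. This suggests that a fast local integrator can stand in for the unshared input. We determine when it can.

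Related results encourage this expectation. Transient bounds for constant parameters improve with the adaptation gain \cite{GAL}. Cao and Hovakimyan \cite[Lemma~7]{CH} study a single predictor that adapts both a model and an additive input. They bound its error by a constant times the inverse square root of the gain, using projection onto known compact sets. The laws of \cite{W} use neither projection nor leakage.

It is well known that unmodified laws can drift and burst \cite{Rohrs,Anderson,Sethares}, and the benefits of fast adaptation have been questioned \cite{OP}. Sufficient excitation can restore boundedness \cite{NA}, and averaging describes slow adaptation \cite{ABJ}. We draw on both ideas. They do not directly give the dependence of the long-run error on the input gain, because the parameters may grow with that gain and each regressor contains the errors of neighboring nodes. To our knowledge, the dependence on the parity of the source dimension found below has not been reported.

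The mechanism is easy to describe for a linear source. When the integrator is fast and tracking is accurate, the mean model $\hat A$ of each node must nearly solve
\[
\hat A\,\langle x_0\dot x_0^\top\rangle=\langle\dot x_0\dot x_0^\top\rangle ,
\]
where the brackets denote time averages. The right-hand side is positive definite, whereas $\langle x_0\dot x_0^\top\rangle$ is skew-symmetric. In odd dimension the equation has no solution.

The contributions are as follows. Throughout, the source is disturbance-free, the nodes use common gains, the observer gain is sufficiently large, and errors are measured in long-run root mean square (RMS).

\begin{enumerate}[leftmargin=*]
\item For bounded, persistently excited nonlinear sources with smooth bounded inputs, Lemma~\ref{lem:bounded} proves that all closed-loop solutions are bounded on every source-reachable network.

\item Under an additional averaging assumption, Theorem~\ref{thm:main} gives a necessary and sufficient condition for the error to be $O(1/\gamma)$ as the input gain $\gamma$ grows with the other gains fixed. The condition involves only the source. The input may be aperiodic or random.

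\item For stable, controllable, single-input linear sources and three classes of rich inputs, Theorem~\ref{thm:parity} shows that this condition holds exactly in even dimension. No genericity assumption is needed. Corollary~\ref{cor:extra} repairs the odd case with one filter state.

\item When the condition fails, the topology matters. The error has a floor independent of $\gamma$ if some node listens only to the source, and it is at least of order $\gamma^{-1/2}$ on every network. Proposition~\ref{prop:ring} shows that this exponent cannot be improved in general.
\end{enumerate}

Sections~\ref{sec:network} and~\ref{sec:problem} describe the network and the problem. Section~\ref{sec:results} states the main results, Section~\ref{sec:examples} treats the three topologies used in \cite{W}, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|\cdot\|_2$ is the spectral norm. We write $\col$ for vertical stacking and $\bar\beta=\col(\beta_1,\dots,\beta_m)$ for stacked node signals. Time averages are $\av{F}\coloneqq\tau^{-1}\int_0^\tau F\,dt$. A bounded vector signal $\psi$ is \emph{persistently exciting} (PE) if there are $T,c_0>0$ and $t_0\ge0$ such that $\int_t^{t+T}\psi\psi^\top ds\succeq c_0I$ for all $t\ge t_0$.

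\section{Communication Network}\label{sec:network}

Node $0$ is the source, and nodes $1,\dots,m$ are sensing nodes. Node $i$ gives weight $w_{ij}\ge0$ to node $j$, with $w_{ii}=0$ and $\sum_{j=0}^m w_{ij}=1$. Set
\[
\mathbb A_m\coloneqq[w_{ij}]_{i,j=1}^m,\qquad \mathbb L\coloneqq I_m-\mathbb A_m .
\]
We assume that every sensing node is reachable from the source along a directed path. Then $\mathbb L$ is a nonsingular M-matrix, so there is a diagonal matrix $P\succ0$ with
\begin{equation}\label{eq:P}
P\mathbb L+\mathbb L^\top P\succ0;
\end{equation}
see \cite[Chapter~6]{BP}. We fix any such $P$.

Node $i$ \emph{listens only to the source} if $w_{i0}=1$. Every acyclic network has such a node. The adaptive laws below pass errors backward along sensing edges, and for this reason \cite{W} takes these edges to be bidirected. Our analysis does not require the reverse weights to be positive.

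\section{Problem Formulation}\label{sec:problem}

The source is that of \cite{W} without disturbance:
\begin{equation}\label{eq:source}
\dot x_0=A_0x_0+C_0g(x_0)+B_0u_0=\Theta_0\phi(x_0)+B_0u_0 .
\end{equation}
Here $x_0\in\mathbb R^n$, $u_0\in\mathbb R^p$, $g:\mathbb R^n\to\mathbb R^r$, $\Theta_0\coloneqq[A_0,C_0]$, and $\phi(x)\coloneqq\col(x,g(x))$. The nodes know $g$ and $B_0$, but not $\Theta_0$ or $u_0$. The \emph{linear case} is $r=0$, in which $\phi(x)=x$.

Define
\[
z_i\coloneqq\sum_{j=0}^m w_{ij}x_j,\qquad e_i\coloneqq x_i-z_i,\qquad
\epsilon_i\coloneqq x_i-x_0,\qquad \bar\zeta\coloneqq(\mathbb L^\top P\otimes I_n)\bar e .
\]
With $\hat\Theta_i=[\hat A_i,\hat C_i]$, node $i$ runs
\begin{equation}\label{eq:node}
\dot x_i=-he_i+\hat\Theta_i\phi(z_i)+B_0u_i,\qquad
\dot{\hat\Theta}_i=-\mu\,\zeta_i\phi(z_i)^\top,\qquad
\dot u_i=-\gamma B_0^\top\zeta_i .
\end{equation}
This is the identifier of \cite{W} with $H_i=-hI_n$, $P_m=P$, $P_n=I_n$, $\gamma_{A_i}=\gamma_{C_i}=\mu>0$, and $\gamma_{u_i}=\gamma$. By \eqref{eq:P}, the structured LMI and the small-gain condition of \cite{W} hold for all large $h$.

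The input may be random. In that case, $x_0$ and $u_0$ are adapted to a filtration $(\mathcal F_t)$, while the initial conditions and all constants in the assumptions are deterministic. Statements about time averages then hold almost surely for each choice of gains and initial conditions.

\begin{assumption}\label{as:regular}
The map $g$ is $C^2$ and globally Lipschitz, and $B_0$ has full column rank. The input is $C^2$, and $x_0,u_0,\dot u_0,\ddot u_0$ are bounded.
\end{assumption}

Write $\varphi(t)\coloneqq\phi(x_0(t))$. Assumption~\ref{as:regular} makes $\varphi,\dot\varphi,\ddot\varphi$ bounded.

\begin{assumption}\label{as:PE}
The signal $\col(\varphi,1)$ is PE.
\end{assumption}

A bounded, continuous, adapted signal $F$ is called \emph{centered} if there is a constant $C_F$ such that
\[
\Big\|\,\mathbb E\Big[\int_j^l F\,dt\ \Big|\ \mathcal F_j\Big]\Big\|\le C_F
\qquad\text{for all integers } l\ge j\ge0 .
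\]
A deterministic signal of this kind is centered exactly when its primitive is bounded.

\begin{assumption}\label{as:avg}
There are constant matrices $S$ and $M$ such that $\varphi\dot\varphi^\top-S$ and $u_0\dot\varphi^\top-M$ are centered.
\end{assumption}

For example, Assumption~\ref{as:avg} holds if $u_0$ is periodic and $x_0$ approaches a solution of \eqref{eq:source} with the same period exponentially. For stable, controllable, single-input linear sources, we verify all three assumptions for the following inputs.
\begin{enumerate}[leftmargin=2.4em]
\item[(P)] A $C^2$ periodic signal whose Fourier series contains at least $n/2$ positive frequencies.
\item[(M)] A constant plus a finite sum of nonzero sinusoids with at least $n/2$ distinct positive frequencies, which need not be commensurate.
\item[(R)] A random pulse train $u_0(t)=\sum_{j\ge0}\sigma_j\chi(t-j)$. Here $\chi\not\equiv0$ is smooth with compact support in $(0,1)$, and the $\sigma_j$ are independent and identically distributed, with $|\sigma_j|$ bounded above and away from zero.
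\end{enumerate}

\textbf{Main objective}: For fixed $h$ and $\mu$, determine the behavior as $\gamma\to\infty$ of
\[
\underline J\coloneqq\liminf_{\tau\to\infty}J_\tau,\qquad
\overline J\coloneqq\limsup_{\tau\to\infty}J_\tau,\qquad\text{where }
J_\tau\coloneqq\av{\|\bar\epsilon\|^2}^{1/2}.
\]
Lower bounds on $\underline J$ also apply to $\limsup_{t\to\infty}\|\bar\epsilon(t)\|$, the quantity estimated in \cite{W}.

We put $\nu\coloneqq h+\mu$. The positive constants $h_0,c,C$ depend only on the source, the constants in the assumptions, the weights, and $P$. They do not depend on $h,\mu,\gamma$ or on the initial conditions of the nodes, and $c,C$ may change from line to line. In statements about averages, $o(1)$ refers to $\tau\to\infty$ along a fixed solution.

\section{Distributed Adaptive Identification with a Fast Local Input}\label{sec:results}

We first bound the closed-loop solutions. We then derive a constraint on the time-averaged models and use it to estimate the tracking error.

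\subsection{Error Dynamics and Boundedness}

Let $\Lambda_i\coloneqq\hat\Theta_i-\Theta_0$ and $\Delta_i\coloneqq\phi(z_i)-\varphi$. Since $\bar e=(\mathbb L\otimes I_n)\bar\epsilon$ and $z_i-x_0=\sum_{j\ge1}w_{ij}\epsilon_j$,
\begin{equation}\label{eq:lip}
\|e_i\|+\|\zeta_i\|+\|\Delta_i\|\le C\|\bar\epsilon\| .
\end{equation}
Moreover, $\Delta_i=0$ if $w_{i0}=1$. Subtracting \eqref{eq:source} from \eqref{eq:node} gives
\begin{equation}\label{eq:error}
\tilde\eta_i\coloneqq\Lambda_i\varphi+B_0(u_i-u_0)
=\dot\epsilon_i+he_i-(\Theta_0+\Lambda_i)\Delta_i .
\end{equation}
Thus $\tilde\eta_i$ is the predictor mismatch evaluated at the source state.

\begin{lemma}[Closed-loop boundedness]\label{lem:bounded}
Under Assumptions~\ref{as:regular} and~\ref{as:PE}, there is $h_0\ge1$ such that, for $h\ge h_0$, $\mu>0$, and $\gamma\ge\nu$, every solution of \eqref{eq:node} is bounded on $[0,\infty)$ by a deterministic constant and satisfies
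\begin{equation}\label{eq:param}
\av{\|\Lambda_i\|^2}^{1/2}\le C(1+\gamma J_\tau)+o(1).
\end{equation}
\end{lemma}

In particular, the predictor mismatch of \cite{W} is bounded. Estimate \eqref{eq:param} allows the parameter errors to be of order $\gamma$ in mean square, but only if the tracking error does not become small.

\subsection{The Averaged Model}

The signal $\frac{d}{dt}(\varphi\varphi^\top)$ is centered, and a centered constant is zero. Assumption~\ref{as:avg} therefore gives
\begin{equation}\label{eq:skew}
S+S^\top=0 .
\end{equation}
The entries of $S$ are the mean rates at which the curve $\varphi$ sweeps signed area in the coordinate planes. To average products of source signals and adaptive variables, we use the following consequence of Gordin's martingale decomposition \cite{Gordin}.

\begin{lemma}\label{lem:avg}
Let $F$ be a centered scalar signal, and let $k$ be an adapted $C^1$ scalar signal bounded by a deterministic constant. Then, almost surely,
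\[
|\av{kF}|\le(C_F+\sup|F|)\,\av{|\dot k|}+o(1).
\]
\end{lemma}

\begin{proposition}\label{prop:model}
Under the conditions of Lemma~\ref{lem:bounded} and Assumption~\ref{as:avg}, every node satisfies
\begin{equation}\label{eq:model}
\|\av{\Lambda_i}S-B_0M\|\le C(\nu J_\tau+\gamma J_\tau^2)+o(1).
\end{equation}
If $w_{i0}=1$, the term $\gamma J_\tau^2$ can be omitted.
\end{proposition}

The quadratic term arises because a node evaluates its model at $z_i$ instead of $x_0$. Section~\ref{sec:ring} shows that it cannot be omitted in general.

\subsection{Closed-Loop Tracking}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:regular}--\ref{as:avg} hold. There is $h_0\ge1$ such that, for $h\ge h_0$, $\mu>0$, $\gamma\ge\nu$, and every initial condition of the nodes, the following statements hold.
\begin{enumerate}[leftmargin=2em]
\item[i.] If $\ker S\subseteq\ker M$, then $\overline J\le C\nu/(h\gamma)$. If, in addition, $\col(\varphi,1,u_0)$ is PE, then $\underline J\ge c/\gamma$.
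\item[ii.] If $\ker S\not\subseteq\ker M$, then $\underline J\ge c\min\{\nu^{-1},\gamma^{-1/2}\}$.
\item[iii.] If $\ker S\not\subseteq\ker M$ and some node listens only to the source, then $\underline J\ge c/\nu$.
\end{enumerate}
\end{theorem}

For fixed $h\ge h_0$ and $\mu$, the error is therefore $O(1/\gamma)$ if and only if $\ker S\subseteq\ker M$. The threshold $h_0$ depends on the network, but this criterion does not.

\begin{remark}[Role of model adaptation]\label{rem:frozen}
If the models are frozen at $\hat\Theta_i=\Theta_0$, then $\overline J\le C/\gamma$ with no condition on $S$ or $M$. The bounds in items~(ii) and~(iii), however, do not degenerate as $\mu\downarrow0$, and they apply to nodes initialized at the true model. The loss is thus caused by adapting the model, however slowly this is done.
\end{remark}

\subsection{The Parity Law}

\begin{theorem}[Parity law]\label{thm:parity}
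Consider the linear case with $p=1$, $A_0$ Hurwitz, and $(A_0,B_0)$ controllable. Let $u_0$ be of class \textnormal{(P)}, \textnormal{(M)}, or \textnormal{(R)}. Then Assumptions~\ref{as:regular}--\ref{as:avg} hold, and $G\coloneqq\lim_{\tau\to\infty}\av{\dot x_0\dot x_0^\top}$ is positive definite.

Fix $h\ge h_0$ and $\mu>0$. There are $c',C'>0$ such that the following statements hold for all $\gamma\ge\nu$ and all initial conditions of the nodes.
\begin{enumerate}[leftmargin=2em]
\item[i.] If $n$ is even, then $S$ is invertible and
\[
\overline J\le\frac{C'}{\gamma},\qquad
\limsup_{\tau\to\infty}\|\av{\hat A_i}-GS^{-1}\|\le\frac{C'}{\gamma}\quad(i=1,\dots,m).
\]
All eigenvalues of $GS^{-1}$ are purely imaginary. If the input has more than $n/2$ positive frequencies or is of class \textnormal{(R)}, then also $\underline J\ge c'/\gamma$.
\item[ii.] If $n$ is odd, then $\underline J\ge c'\gamma^{-1/2}$. If, in addition, some node listens only to the source, then $\underline J\ge c'$.
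\end{enumerate}
\end{theorem}

In even dimension, the network tracks a stable source accurately while learning, on average, an almost undamped model of it. In odd dimension, no such model fits the averages, and tracking deteriorates.

The parity can be changed by design. Choose $\lambda>\|A_0\|_2$; the uncertainty bound assumed in \cite{W} supplies such a number. Let every node with $w_{i0}>0$ compute the same scalar signal
\begin{equation}\label{eq:filter}
\dot\xi=-\lambda\xi+B_0^\top x_0,\qquad \xi(0)=0 .
\end{equation}
Then $\col(x_0,\xi)$ is the state of a linear source with input matrix $\col(B_0,0)$.

\begin{corollary}[One additional state]\label{cor:extra}
Under the hypotheses of Theorem~\ref{thm:parity}, let $n$ be odd, and apply \eqref{eq:node} to the augmented source $\col(x_0,\xi)$. For every sufficiently large fixed $h$ and every fixed $\mu>0$, the error satisfies $\overline J=O(1/\gamma)$, uniformly in the initial conditions of the nodes.
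\end{corollary}

The filter uses no information beyond $x_0$, and no input is shared.

\begin{remark}[Scope]
The proof of Theorem~\ref{thm:parity}(ii) applies to linear sources with any number of inputs, provided that Assumptions~\ref{as:regular}--\ref{as:avg} hold. For nonlinear sources, Theorem~\ref{thm:main} gives the criterion, and the parity of $n+r$ alone does not decide it. For instance, if $n=1$, each entry of $\varphi\dot\varphi^\top$ is the derivative of a function of $x_0$. Then $S=0$, the first entry of $B_0M$ is $\lim\av{\dot x_0^2}>0$, and the criterion fails for every $r$.
\end{remark}

\section{Analytical Examples}\label{sec:examples}

This section considers the star, path, and cyclic networks simulated in \cite{W}. No numerical experiments are used.

\subsection{Star and Path Topologies}

In both networks $w_{10}=1$. Under the hypotheses of Theorem~\ref{thm:parity}, the error therefore tends to zero as $\gamma\to\infty$ if and only if $n$ is even.

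A frozen-parameter calculation illustrates the odd case. Take a star with $P=I_m$, $n=1$, $B_0=1$, and $x_0=\sin t$. With $\hat A_i=a$ held constant,
\[
\ddot\epsilon_i+h\dot\epsilon_i+\gamma\epsilon_i=a\cos t+\sin t .
\]
Along the periodic response, the update $-\mu\epsilon_ix_0$ has mean
\[
-\frac{\mu}{2}\,\frac{\gamma-1+ha}{(\gamma-1)^2+h^2}.
\]
This vanishes only at $a=(1-\gamma)/h$, where $\epsilon_i=-h^{-1}\cos t$ for every $\gamma$. The model error at this point exactly offsets the increase in the integrator gain.

For the even case, take a damped oscillator with state $x_0=\col(y,\dot y)$. Let $m_1$ and $m_2$ be the mean squares of $\dot y$ and $\ddot y$. Then
\[
S=\begin{bmatrix}0&-m_1\\ m_1&0\end{bmatrix},\qquad
G=\diag\{m_1,m_2\},\qquad
GS^{-1}=\begin{bmatrix}0&1\\-m_2/m_1&0\end{bmatrix}.
\]
The limiting mean model is an undamped oscillator, whatever the true damping.

\subsection{Cyclic Topology}\label{sec:ring}

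In the four-node ring of \cite{W}, each node gives weight $0.4$ to the source and $0.3$ to each of its two neighbors. No node listens only to the source.

\begin{proposition}\label{prop:ring}
On this ring, take $P=I_4$ and the scalar linear source $\dot x_0=-x_0+u_0$ with $u_0=\sin t+\cos t$ and $x_0=\sin t$. Fix $h\ge1$ and $\mu>0$. There are gains $\gamma_j\to\infty$ for which \eqref{eq:node} has a $4\pi$-periodic solution with
\[
\sup_{t\ge0}\|\bar\epsilon(t)\|=O(\gamma_j^{-1/2}).
\]
\end{proposition}

For $h\ge h_0$, these solutions match the lower bound of Theorem~\ref{thm:parity}(ii). Hence the exponent $1/2$ is sharp, and the error floor does not extend to all solutions on all networks. Along these solutions, the model stays near the value at which the alternating mode of the ring loses its damping. That mode oscillates at a frequency of order $\sqrt{\gamma_j}$ and arrests the parameter drift. This resembles the self-tuning to a stability boundary studied in \cite{MS}. We do not claim that the solutions are stable.

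\section{Conclusion and Future Work}\label{sec:conclusion}

Under Assumptions~\ref{as:regular}--\ref{as:avg} and a sufficiently large observer gain, a fast local integrator compensates for the unshared input at the rate $1/\gamma$ exactly when $\ker S\subseteq\ker M$. For the single-input linear sources of Theorem~\ref{thm:parity}, this means that the state dimension is even. In odd dimension, the behavior depends on the topology, and one filter state restores the rate.

Several questions remain open. The general upper bounds are in RMS rather than pointwise, and $h_0$ has not been optimized. When no node listens only to the source, we do not know which networks have error of order $\gamma^{-1/2}$ for typical initial conditions.

\appendix
\section{Proofs}

\paragraph*{Proof of Lemma~\ref{lem:bounded}:}
We use the Lyapunov function of \cite{W}, with $u_i$ in place of $u_i-u_0$:
\[
V\coloneqq\bar e^\top(P\otimes I_n)\bar e+\frac1\mu\sum_i\|\Lambda_i\|^2+\frac1\gamma\sum_i\|u_i\|^2 .
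\]
The derivative of the first term is $2\sum_i\zeta_i^\top\dot\epsilon_i$. The adaptive laws cancel the contributions of $\Lambda_i\phi(z_i)$ and $B_0u_i$, so
\[
\dot V=-2h\,\bar e^\top(P\mathbb L\otimes I_n)\bar e+2\sum_i\zeta_i^\top(\Theta_0\Delta_i-B_0u_0).
\]
For large $h_0$, \eqref{eq:P} and \eqref{eq:lip} give
\begin{equation}\label{eq:V1}
\dot V\le-ch\|\bar\epsilon\|^2-2\sum_i\zeta_i^\top B_0u_0 .
\end{equation}
Young's inequality then gives
\begin{equation}\label{eq:V2}
\dot V\le-ch\|\bar\epsilon\|^2+C/h .
\end{equation}
In particular, all solutions exist on $[0,\infty)$.

Let $\psi\coloneqq\col(\varphi,1)$, with PE constants $T,c_0,t_0$. Divide $[t_0,\infty)$ into consecutive intervals $\mathcal I_j$ of length $T+2$, and put
\[
E_j\coloneqq\|\bar\epsilon\|_{L^2(\mathcal I_j)},\qquad
\theta_j(t)\coloneqq\min\{1,\operatorname{dist}(t,\partial\mathcal I_j)\}.
\]
Then $\int_{\mathcal I_j}\theta_j\psi\psi^\top dt\succeq c_0I$. The matrix $Z_i\coloneqq[\Lambda_i,B_0u_i]$ satisfies
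\[
Z_i\psi=\tilde\eta_i+B_0u_0,\qquad
\|\dot Z_i\|\le C\gamma(\|\bar\epsilon\|+\|\bar\epsilon\|^2),
\]
where we used $\mu\le\gamma$.

Multiply the first identity by $\theta_j\psi^\top$ and integrate over $\mathcal I_j$. On the right, use \eqref{eq:error} and integrate $\dot\epsilon_i$ by parts. On the left, replace $Z_i$ by its value at any fixed point of $\mathcal I_j$, at a cost of at most $C\gamma(E_j+E_j^2)$. This yields
\begin{equation}\label{eq:window0}
\sup_{\mathcal I_j}\|Z_i\|\le C\Big(1+hE_j+\gamma(E_j+E_j^2)+E_j\sup_{\mathcal I_j}\|Z_i\|\Big).
\end{equation}
The constant term comes only from $B_0u_0$. Since $h\le\gamma$, there is $E_*\in(0,1]$, independent of the gains, such that
\begin{equation}\label{eq:window}
E_j\le E_*\quad\Longrightarrow\quad \sup_{\mathcal I_j}\|Z_i\|\le C(1+\gamma E_j).
\end{equation}

Increase $h_0$ so that, by \eqref{eq:V2}, $V$ decreases by at least $1$ across every interval with $E_j>E_*$. If instead $E_j\le E_*$, then $\|\bar\epsilon\|\le1$ at some point of $\mathcal I_j$. At that point, \eqref{eq:window} and the full column rank of $B_0$ give
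\[
V\le C(1+\gamma^2/\mu+\gamma)\le C\gamma^2/\mu .
\]
By \eqref{eq:V2}, a bound of the same form holds at the right endpoint of $\mathcal I_j$.

Since $V\ge0$, some interval has $E_j\le E_*$. From its right endpoint onward, the two cases together with $\dot V\le C$ give $V\le C\gamma^2/\mu$. They also give $V(t)\le V(0)+C\gamma^2/\mu$ for all $t\ge0$, which proves boundedness.

For large $t$ we now have $\|\Lambda_i\|^2\le\mu V\le C\gamma^2$. Hence $\sup_{\mathcal I_j}\|\Lambda_i\|\le C(1+\gamma E_j)$ for all large $j$, including those with $E_j>E_*$. Squaring and averaging proves \eqref{eq:param}.
\hfill$\square$

\paragraph*{Proof of Lemma~\ref{lem:avg}:}
Put $F_j\coloneqq\int_j^{j+1}F\,dt$ and $R_j^{L}\coloneqq\mathbb E[\sum_{l=j}^{L-1}F_l\mid\mathcal F_j]$. Then $|R_j^L|\le C_F$, and $R_j^L=\mathbb E[F_j+R_{j+1}^L\mid\mathcal F_j]$ for $L>j$. Along a diagonal subsequence $L\to\infty$, each $R_j^L$ converges weakly in $L^2$ to an $\mathcal F_j$-measurable variable $R_j$ with $|R_j|\le C_F$. Conditional expectation is weakly continuous, so
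\[
D_j\coloneqq F_j+R_{j+1}-R_j
\]
is a bounded martingale difference sequence. Summation by parts gives
\[
\sum_{j<L}k(j)F_j=\sum_{j<L}k(j)D_j+k(0)R_0-k(L)R_L+\sum_{j<L}\big(k(j+1)-k(j)\big)R_{j+1}.
\]
The first sum on the right is a martingale with bounded increments, so it is $o(L)$ almost surely. The last sum has absolute value at most $C_F\int_0^L|\dot k|\,dt$. The left-hand side differs from $\int_0^LkF\,dt$ by at most $\sup|F|\int_0^L|\dot k|\,dt$. Take $L=\lfloor\tau\rfloor$ and divide by $\tau$.
\hfill$\square$

\paragraph*{Proof of Proposition~\ref{prop:model}:}
Write $Q_\tau\coloneqq\nu J_\tau+\gamma J_\tau^2$. Since the solution is bounded, integration by parts in a time average produces only $o(1)$ boundary terms. We record three estimates.

First, let $\psi$ be a bounded vector signal with bounded derivative, independent of the gains. By \eqref{eq:error}, \eqref{eq:lip}, the Cauchy--Schwarz inequality, and \eqref{eq:param},
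\begin{equation}\label{eq:E1}
\|\av{\tilde\eta_i\psi^\top}\|
\le ChJ_\tau+C\av{\|\Lambda_i\|\,\|\bar\epsilon\|}+o(1)\le CQ_\tau+o(1).
\end{equation}
Second, the model update gives
\begin{equation}\label{eq:E2}
\av{\|\dot\Lambda_i\|}\le C\mu(J_\tau+J_\tau^2)\le CQ_\tau .
\end{equation}
Third, $\av{\zeta_i\phi(z_i)^\top}=-\mu^{-1}\av{\dot\Lambda_i}=o(1)$. Therefore
\begin{equation}\label{eq:E3}
\|\av{\zeta_i\varphi^\top}\|=\|\av{\zeta_i\Delta_i^\top}\|+o(1)\le CJ_\tau^2+o(1).
\end{equation}

Now take $\psi=\dot\varphi$ in \eqref{eq:E1}, and expand
\[
\av{\tilde\eta_i\dot\varphi^\top}
=\av{\Lambda_i\varphi\dot\varphi^\top}+B_0\av{u_i\dot\varphi^\top}-B_0\av{u_0\dot\varphi^\top}.
\]
By Lemma~\ref{lem:avg}, applied entrywise, and \eqref{eq:E2}, the first term differs from $\av{\Lambda_i}S$ by at most $CQ_\tau+o(1)$. Lemma~\ref{lem:avg} with $k=1$ gives $\av{u_0\dot\varphi^\top}=M+o(1)$. Finally,
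\[
\av{u_i\dot\varphi^\top}=-\av{\dot u_i\varphi^\top}+o(1)=\gamma B_0^\top\av{\zeta_i\varphi^\top}+o(1),
\]
whose norm is at most $C\gamma J_\tau^2+o(1)$ by \eqref{eq:E3}. This proves \eqref{eq:model}.

Every quadratic term in \eqref{eq:E1}--\eqref{eq:E3} comes from $\Delta_i$. These terms are absent when $w_{i0}=1$.
\hfill$\square$

\paragraph*{Proof of Theorem~\ref{thm:main} and Remark~\ref{rem:frozen}:}
Suppose first that $\ker S\not\subseteq\ker M$. Choose a unit vector $v$ with $Sv=0$ and $Mv\ne0$. Applying the matrix in \eqref{eq:model} to $v$ gives
\[
0<\|B_0Mv\|\le C(\nu J_\tau+\gamma J_\tau^2)+o(1).
\]
This proves item~(ii). At a node with $w_{i0}=1$, the quadratic term is absent, which proves item~(iii).

Suppose now that $\ker S\subseteq\ker M$. Then $KS=M$ for some constant matrix $K$. Put $u_*\coloneqq u_0-K\varphi$. The signals $u_*,\dot u_*,\ddot u_*$ are bounded, and
\[
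u_*\dot\varphi^\top=(u_0\dot\varphi^\top-M)-K(\varphi\dot\varphi^\top-S)
\]
is centered. Hence $\dot u_*\varphi^\top=\frac{d}{dt}(u_*\varphi^\top)-u_*\dot\varphi^\top$ is centered too.

We estimate the last term of \eqref{eq:V1} by writing $u_0=K\varphi+u_*$. By \eqref{eq:E3},
\[
|\av{\zeta_i^\top B_0K\varphi}|\le CJ_\tau^2+o(1).
\]
The input update, integration by parts, and $\av{u_*^\top\dot u_*}=o(1)$ give
\[
\av{\zeta_i^\top B_0u_*}=-\frac1\gamma\av{\dot u_i^\top u_*}
=\frac1\gamma\av{\dot u_*^\top(u_i-u_*)}+o(1).
\]
If $B_0^\dagger$ is a left inverse of $B_0$, then \eqref{eq:error} shows that
\begin{equation}\label{eq:split}
u_i-u_*=B_0^\dagger\tilde\eta_i-(B_0^\dagger\Lambda_i-K)\varphi .
\end{equation}
Use \eqref{eq:E1} with $\psi=\dot u_*$ for the first term. For the second, use Lemma~\ref{lem:avg} with the centered signal $\dot u_*\varphi^\top$, together with \eqref{eq:E2}. This gives $|\av{\zeta_i^\top B_0u_*}|\le CQ_\tau/\gamma+o(1)$.

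Since $\av{\dot V}=o(1)$, averaging \eqref{eq:V1} now yields
\[
chJ_\tau^2\le CJ_\tau^2+\frac{C\nu}{\gamma}J_\tau+o(1).
\]
The constants do not depend on $h$. After increasing $h_0$, the first term on the right can be absorbed on the left. Thus $\overline J\le C\nu/(h\gamma)$.

For the lower bound in item~(i), repeat the derivation of \eqref{eq:window0} with
\[
\psi=\col(\varphi,1,u_0),\qquad Z_i=[\Lambda_i,B_0u_i,-B_0],
\]
using intervals adapted to the PE constants of this $\psi$. Now $Z_i\psi=\tilde\eta_i$, so the constant term in \eqref{eq:window0} disappears. Whenever $E_j$ is below a fixed threshold, we obtain $\|B_0\|\le\|Z_i\|\le C\gamma E_j$. Since $\gamma\ge1$, every interval has $E_j\ge c/\gamma$, and $\underline J\ge c/\gamma$ follows.

In the setting of Remark~\ref{rem:frozen}, $\Lambda_i\equiv0$. Delete the corresponding term from $V$. Inequality \eqref{eq:V1}, the boundedness argument, and \eqref{eq:E1} remain valid, the last with right-hand side $ChJ_\tau+o(1)$. Take $K=0$ above, so that the second term of \eqref{eq:split} vanishes. Then $chJ_\tau^2\le ChJ_\tau/\gamma+o(1)$, and hence $\overline J\le C/\gamma$.
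\hfill$\square$

\paragraph*{Proof of Theorem~\ref{thm:parity}:}
Assumption~\ref{as:regular} holds because $A_0$ is Hurwitz and $B_0\ne0$. For $v\in\mathbb R^n$ and $b\in\mathbb R$, define
\[
f_{v,b}(s)\coloneqq v^\top(sI-A_0)^{-1}B_0+b .
\]
By controllability, $f_{v,b}\equiv0$ only if $v=0$ and $b=0$. Otherwise it has at most $n$ zeros, and at most $n-1$ if $b=0$.

\emph{Classes (P) and (M).} The state is the sum of an exponentially decaying transient and a steady response $x_{\mathrm s}$, which is periodic or a trigonometric polynomial. After subtraction of their means, $x_{\mathrm s}\dot x_{\mathrm s}^\top$ and $u_0\dot x_{\mathrm s}^\top$ have bounded primitives. The transient contributes integrable terms, so Assumption~\ref{as:avg} holds.

Suppose that $v^\top x_{\mathrm s}+b_0+bu_0$ has zero mean square. Then $f_{v,b}(\pm\ii\omega)=0$ at every positive frequency $\omega$ of the input. If $b=0$, these are at least $n$ zeros, so $v=0$ and then $b_0=0$. If there are more than $n/2$ positive frequencies, then $v$, $b$, and $b_0$ vanish without assuming $b=0$. The means of periodic functions and of trigonometric polynomials converge uniformly in the starting time. Hence $\col(x_0,1)$ is PE, and in the latter case so is $\col(x_0,1,u_0)$.

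\emph{Class (R).} Let $\mathcal F_t$ be generated by the $\sigma_j$ with $j<t$. For a fixed vector $\beta$,
\[
x_0(l+1)=e^{A_0}x_0(l)+\sigma_l\beta .
\]
Since $e^{A_0}$ has spectral radius less than one and $x_0$ is bounded, the first and second moments of $x_0(l)$ conditional on $\mathcal F_j$ converge to deterministic limits. The convergence is uniform and geometric in $l-j$. The integrals of $x_0\dot x_0^\top$ and $u_0\dot x_0^\top$ over $[l,l+1]$ are fixed quadratic functions of $(x_0(l),\sigma_l)$, and $\sigma_l$ is independent of $\mathcal F_l$. Their conditional expectations therefore converge geometrically to constants $S$ and $M$. Summing over $l$ proves Assumption~\ref{as:avg}.

To check excitation, suppose that $v^\top x_0+b_0+bu_0=0$ on $[j,j+1]$, for some value of $x_0(j)$ and some $\sigma_j\ne0$. The analytic function $v^\top e^{A_0t}x_0(j)+b_0$ vanishes before the pulse begins, so it vanishes identically. The zero-state response of $f_{v,b}$ to $\chi$ thus vanishes on $[0,1]$. This response is analytic after the pulse ends, so it vanishes on $[0,\infty)$. Taking Laplace transforms gives $f_{v,b}\equiv0$, and hence $v=0$ and $b=b_0=0$.

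The Gram matrix of $\col(x_0,1,u_0)$ on $[j,j+1]$ is therefore positive definite. It depends continuously on $(x_0(j),\sigma_j)$, which ranges over a compact set on which $\sigma_j\ne0$. Hence this signal is PE with $T=2$.

\emph{Parity.} Since $\dot x_0=A_0x_0+B_0u_0$, Lemma~\ref{lem:avg} shows that $G$ exists and that
\begin{equation}\label{eq:G}
G=A_0S+B_0M .
\end{equation}
For $t\ge t_0$, the Cauchy--Schwarz inequality and Assumption~\ref{as:PE} give
\[
T^2\int_t^{t+T}(v^\top\dot x_0)^2\,ds\ge\int_t^{t+T}\big(v^\top x_0(s)-v^\top x_0(t)\big)^2ds\ge c_0\|v\|^2 .
\]
Thus $G\succ0$. If $Sv=0$ and $v\ne0$, then \eqref{eq:G} gives $B_0Mv=Gv\ne0$. So $M$ is injective on $\ker S$, and $\dim\ker S\le p=1$. By \eqref{eq:skew}, the rank of $S$ is even. Consequently, $\dim\ker S=0$ for even $n$, and $\dim\ker S=1$ for odd $n$.

For odd $n$, we have $\ker S\not\subseteq\ker M$, and Theorem~\ref{thm:main}(ii)--(iii) proves item~(ii).

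For even $n$, Theorem~\ref{thm:main}(i) gives the bounds on $\overline J$ and $\underline J$. By \eqref{eq:G},
\[
\av{\hat A_i}-GS^{-1}=\big(\av{\Lambda_i}S-B_0M\big)S^{-1},
\]
so \eqref{eq:model} gives the bound on the mean model. Finally, $GS^{-1}$ is similar to the real skew-symmetric matrix $G^{1/2}S^{-1}G^{1/2}$, whose eigenvalues are purely imaginary.
\hfill$\square$

\paragraph*{Proof of Corollary~\ref{cor:extra}:}
The augmented state matrix is block triangular with diagonal blocks $A_0$ and $-\lambda$, so it is Hurwitz. The transfer function from $u_0$ to $v^\top x_0+b\xi$ is
\[
\Big(v+\frac{b}{s+\lambda}B_0\Big)^{\!\top}(sI-A_0)^{-1}B_0 .
\]
Its residue at $s=-\lambda$ is $-b\,B_0^\top y$, where $y\coloneqq(\lambda I+A_0)^{-1}B_0$. Since $\lambda>\|A_0\|_2$, we have $B_0^\top y=y^\top(\lambda I+A_0)y>0$. If the transfer function vanishes identically, then $b=0$, and controllability of $(A_0,B_0)$ gives $v=0$. The augmented pair is therefore controllable.

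For odd $n$, an input with at least $n/2$ positive frequencies has at least $(n+1)/2$. Class (R) does not depend on the dimension. Theorem~\ref{thm:parity}(i) thus applies in dimension $n+1$.
\hfill$\square$

\paragraph*{Proof of Proposition~\ref{prop:ring}:}
The subspace in which nodes $1,3$ agree and nodes $2,4$ agree is invariant. Put $\rho\coloneqq0.6$ and $\ell_\pm\coloneqq1\pm\rho$. On this subspace, write
\[
\epsilon_{1,2}=s\pm d,\qquad \hat A_{1,2}=a\pm\alpha,\qquad u_{1,2}=v\pm q .
\]
Then $z_{1,2}=\sin t+\rho s\mp\rho d$ and $\zeta_{1,2}=\ell_-^2s\pm\ell_+^2d$. With $\lambda_\pm\coloneqq h\ell_\pm\pm\rho a$, system \eqref{eq:node} becomes
\begin{align*}
\dot s&=-\lambda_-s-\rho\alpha d+a\sin t+v-\cos t, & \dot v&=-\gamma\ell_-^2s,\\
\dot d&=-\lambda_+d+\rho\alpha s+\alpha\sin t+q, & \dot q&=-\gamma\ell_+^2d,\\
\dot a&=-\mu\big[\ell_-^2s(\sin t+\rho s)-\rho\ell_+^2d^2\big], &
\dot\alpha&=-\mu\big[\ell_+^2d(\sin t+\rho s)-\rho\ell_-^2sd\big].
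\end{align*}
Let $\omega\coloneqq\sqrt\gamma$, and introduce the complex variables
\[
X\coloneqq a\sin t+v-\cos t+\ii\omega\ell_-s,\qquad
Y\coloneqq\alpha\sin t+q+\ii\omega\ell_+d .
\]
They satisfy
\begin{align*}
\dot X&=\ii\omega\ell_-X-\ii\lambda_-\Im X+a\cos t+\sin t+\dot a\sin t-\ii\rho\alpha(\ell_-/\ell_+)\Im Y,\\
\dot Y&=\ii\omega\ell_+Y-\ii\lambda_+\Im Y+\alpha\cos t+\dot\alpha\sin t+\ii\rho\alpha(\ell_+/\ell_-)\Im X .
\end{align*}
The system is $2\pi$-periodic and invariant under $(Y,\alpha)\mapsto(-Y,-\alpha)$. To obtain a $4\pi$-periodic solution, it suffices to arrange that
\begin{equation}\label{eq:twist}
(X,a,Y,\alpha)(2\pi)=(X,a,-Y,-\alpha)(0).
\end{equation}

For a large integer $j$, we take $Y(0)=D$ real and vary six parameters in the box
\begin{gather*}
\Re X(0),\ \Im X(0)\in[-\tfrac14,\tfrac14],\qquad
\sqrt\omega\,\alpha(0)\in[-1,1],\qquad
\lambda_+(0)\in[-0.01,0.01],\\
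D\in[1,2],\qquad \omega\ell_+\in[j+\tfrac14,j+\tfrac34].
\end{gather*}
These determine $\gamma$ and the initial state. All estimates below are uniform on the box and on $[0,2\pi]$, and $o(1)$ now refers to $j\to\infty$. Write $\lambda_\pm^0\coloneqq\lambda_\pm(0)$, and note that $\lambda_-^0=2h-\lambda_+^0\ge1$.

As long as $X$ and $Y$ stay in a fixed bounded set, $s,d,\dot a,\dot\alpha$ are $O(\omega^{-1})$. The terms $\ii\omega\ell_-X$ and $\ii\omega\ell_+Y$ do not affect $|X|$ and $|Y|$. Gronwall's inequality and continuation therefore bound $X$ and $Y$ on $[0,2\pi]$, independently of large $j$. It follows that
\[
a(t)=a(0)+O(\omega^{-1}),\qquad \alpha(t)=\alpha(0)+O(\omega^{-1})=O(\omega^{-1/2}).
\]

Put $k_\pm\coloneqq\ii\omega\ell_\pm-\lambda_\pm^0/2$ and $\tilde X\coloneqq e^{-k_-t}X$. Since $-\ii\,\Im X=(X^*-X)/2$, where $^*$ denotes complex conjugation,
\[
\dot{\tilde X}=\tfrac12\lambda_-^0e^{-2\ii\omega\ell_-t}\tilde X^*
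+e^{-k_-t}\big(a(0)\cos t+\sin t\big)+O(\omega^{-1/2}).
\]
Thus $\dot{\tilde X}$ is bounded. One integration by parts shows that the first two terms have integrals $O(\omega^{-1})$. The same argument applies to $Y$, and we obtain
\begin{equation}\label{eq:XY}
X(t)=e^{k_-t}X(0)+o(1),\qquad Y(t)=e^{k_+t}D+o(1).
\end{equation}

We next compute the increment of $a$. By \eqref{eq:XY},
\[
-\gamma\ell_-^2\int_0^{2\pi}s\sin t\,dt=-\int_0^{2\pi}v\cos t\,dt
=-\int_0^{2\pi}(\Re X-a\sin t+\cos t)\cos t\,dt=-\pi+o(1).
\]
Also, $\gamma\ell_-^2s^2=(\Im X)^2$ and $\gamma\ell_+^2d^2=(\Im Y)^2$. Averaging these squares with \eqref{eq:XY} gives
\begin{equation}\label{eq:increment}
\frac\gamma\mu\big(a(2\pi)-a(0)\big)
=-\pi+\frac\rho2\int_0^{2\pi}\Big(D^2e^{-\lambda_+^0t}-|X(0)|^2e^{-\lambda_-^0t}\Big)dt+o(1).
\end{equation}

The Poincar\'e--Miranda theorem \cite{Kulpa} states that a continuous map from a box in $\mathbb R^k$ to $\mathbb R^k$ has a zero if each component is positive on one face of the corresponding pair of opposite faces and negative on the other. For large $j$, the following six functions have this property.
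\begin{enumerate}[leftmargin=*]
\item The real and imaginary parts of $X(2\pi)-X(0)$, paired with $\Re X(0)$ and $\Im X(0)$. Indeed, $|X(2\pi)|\le e^{-\pi}|X(0)|+o(1)<1/4$.
\item The function $\sqrt\omega\,(\alpha(2\pi)+\alpha(0))=2\sqrt\omega\,\alpha(0)+o(1)$, paired with $\sqrt\omega\,\alpha(0)$.
\item The function $|Y(2\pi)|-D=D(e^{-\pi\lambda_+^0}-1)+o(1)$, paired with $\lambda_+^0$.
\item The function \eqref{eq:increment}, paired with $D$. Since $0.93\le e^{-\lambda_+^0t}\le1.07$ and $|X(0)|^2\le1/8$, it is negative at $D=1$ and positive at $D=2$.
\item The function $\Im Y(2\pi)=De^{-\pi\lambda_+^0}\sin(2\pi\omega\ell_+)+o(1)$, paired with $\omega\ell_+$.
\end{enumerate}
At a common zero, $\sin(2\pi\omega\ell_+)=o(1)$. Since $\cos(2\pi\omega\ell_+)\le0$ on the box, \eqref{eq:XY} gives $\Re Y(2\pi)<0$, so $Y(2\pi)=-D$. Hence \eqref{eq:twist} holds with $\gamma_j\coloneqq\omega^2$. On the resulting periodic solution, $X$ and $Y$ are bounded independently of $j$. Therefore $s$ and $d$ are $O(\gamma_j^{-1/2})$ uniformly in time.
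\hfill$\square$

\end{document}
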